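\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\wt}{wt}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\Ball}{\mathbb B}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
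\newcommand{\cR}{\mathcal R}
\newcommand{\sK}{\mathsf K}
\newcommand{\sU}{\mathsf U}
\newcommand{\sn}{\mathsf n}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Derandomizing Markov Chains: Spectral Independence,\\ Contraction, and Deterministic Counting in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that spectral independence implies a deterministic fully polynomial-time approximation scheme (FPTAS) for the partition function of a permissive spin system with bounded weights on a graph of bounded degree. The only property used is that the Glauber dynamics has spectral gap $\Omega(1/n)$ under every pinning. No correlation decay, coupling independence or zero-freeness is assumed. Together with known gap estimates, this gives an FPTAS for the number of $q$-colorings of any graph of large constant maximum degree $\Delta$ when $q\ge(1+\delta)\Delta$. It also gives an FPTAS for the hard-core and Ising models under eigenvalue conditions that reach beyond the tree uniqueness threshold.

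The proof starts from a converse to the theorem that a contractive coupling implies spectral independence. The converse fails for local Markov chains in the Hamming metric, but we show that it holds for local quantum channels. The contraction lets us describe the Gibbs distribution by matrices of polynomial size. These matrices are self-correcting, so a classical deterministic algorithm can track them along a path that starts at a product measure.
\end{abstract}

\section{Introduction}

Spectral independence, introduced by Anari, Liu and Oveis Gharan \cite{ALO20}, asks that the matrix of pairwise influences of a spin system have a bounded top eigenvalue under every pinning. On graphs of bounded degree, and under mild conditions, it is equivalent to optimal relaxation of the Glauber dynamics under all pinnings \cite{CLV21,AJK24}. Blanca, Caputo, Chen, Parisi, \v{S}tefankovi\v{c} and Vigoda \cite{BCC22} showed that it gives optimal mixing of every heat-bath block dynamics. They also showed, as did Liu \cite{Liu21}, that it follows from a contractive coupling of a local Markov chain. The counting algorithms that come from this theory are randomized.

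We study two questions raised by this picture. The first is whether the randomness is needed: does spectral independence alone give a deterministic polynomial-time approximation of the partition function? We prove that it does.

The second is whether the implication from contraction to spectral independence can be reversed. This bears on the first question. Chen, Feng, Guo, Zhang and Zou \cite{CFG25} proved that a contractive coupling gives an FPTAS, through the intermediate property of \emph{coupling independence}. That property also implies zero-freeness of the partition function \cite{SS26}. To our knowledge, \cite{CFG25} is the closest earlier result to ours.

Spectral independence is strictly weaker than coupling independence. Consider the zero-field ferromagnetic Ising model on a complete $m$-ary tree, with edge correlation $\theta\in(1/m,1/\sqrt m)$. Under any pinning, the influence of $x$ on $y$ is at most $\theta^{\dist(x,y)}$, and this matrix has bounded norm. So the system is spectrally independent. However, the total influence of the root is a positive power of $n$. Coupling independence and spatial mixing fail, and by the argument of \cite{BCC22} no local chain contracts in the Hamming metric. The marginal at the root is not even approximately determined by a smaller ball around it.

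The established deterministic methods use correlation decay \cite{Wei06}, zero-freeness \cite{Bar16,PR17}, linear programs that certify a coupling \cite{Moi19,CFG25}, or local simulation of a Markov chain \cite{FGW23}. Each needs more than an eigenvalue bound. For random regular graphs, zero-freeness has recently been proved beyond the uniqueness threshold \cite{BHL26,CWZ26}. Those results hold with high probability over the graph, whereas ours holds for every instance that has a spectral gap.

\subsection{Applications}

An FPTAS is a deterministic algorithm that, given an instance and $\varepsilon\in(0,1)$, returns its partition function within a factor $e^{\pm\varepsilon}$, in time polynomial in $1/\varepsilon$ and the input size. In the following statements all parameters are fixed constants. Each statement combines our main theorem with a known bound on the spectral gap.

\begin{theorem}\label{thm:col}
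For every $\delta>0$ there is $\Delta_0$ such that, for $\Delta\ge\Delta_0$ and $q\ge(1+\delta)\Delta$, there is an FPTAS for the number of proper $q$-colorings of graphs of maximum degree $\Delta$. The same holds for the antiferromagnetic Potts model with monochromatic edge weight $\beta\in(0,1]$, when $\Delta\ge\Delta_0(\beta,\delta)$ and $q\ge(1+\delta)(1-\beta)\Delta$.
\end{theorem}

This matches the range of the recent randomized algorithms of Boban et al.\ \cite{BCF26}. The FPTAS of \cite{CFG25} requires $q\ge1.809\Delta$. The ratio in Theorem~\ref{thm:col} is asymptotically optimal, since the problem is NP-hard for $3\le q<\Delta$; see the references in \cite{BCF26}.

\begin{theorem}\label{thm:spec}
Fix $\delta>0$. On graphs $G$ of bounded degree there is an FPTAS for:
\begin{enumerate}
\item the hard-core model with fixed fugacity $\lambda$, when the least adjacency eigenvalue satisfies $\lambda\,(-\lambda_{\min}(G)-1)\le1-\delta$;
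\item the Ising model with weight $\exp(\frac12\ip{\sigma}{A\sigma}+\ip h\sigma)$, when $A$ is supported on the edges of $G$, the fields $h_x$ are bounded, and $\lambda_{\max}(A)-\lambda_{\min}(A)\le1-\delta$.
\end{enumerate}
\end{theorem}

On every non-bipartite $\Delta$-regular Ramanujan graph, the first part allows $\lambda$ of order $\Delta^{-1/2}$. The uniqueness threshold is of order $\Delta^{-1}$.

\subsection{Definitions}

A $q$-spin system on a graph $G=(V,E)$ with $n$ vertices gives $\sigma\in[q]^V$ the weight
\[
\wt(\sigma)=\prod_{xy\in E}A_{xy}(\sigma_x,\sigma_y)\prod_{x\in V}B_x(\sigma_x).
\]
Its partition function is $Z=\sum_\sigma\wt(\sigma)$, and its Gibbs distribution is $\mu=\wt/Z$. The system is \emph{$b$-bounded} if all nonzero values of the factors lie in $[b,1]$. It is \emph{permissive} if every partial assignment that makes no factor vanish extends to a configuration of positive weight. Systems without hard constraints, the hard-core model, and colorings with $q\ge\Delta+1$ are permissive. A version of this assumption is also made in \cite{CFG25}.

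A \emph{pinning} $\tau$ is a partial assignment of positive probability, and $\mu^\tau$ is the conditional distribution. The system is \emph{totally connected} if the Glauber dynamics of every $\mu^\tau$ is irreducible.

\begin{definition}[Spectral independence]
For distinct unpinned vertices $x,y$ and feasible spins $a,a'$, let
\[
J^\tau(x,a;y,a')=\mu^\tau(\sigma_y=a'\mid\sigma_x=a)-\mu^\tau(\sigma_y=a'),
\]
and let the entries with $x=y$ be zero. The system is \emph{$\eta$-spectrally independent} if the largest eigenvalue of $J^\tau$ is at most $\eta$ for every pinning $\tau$.
\end{definition}

\begin{definition}[Gap under pinnings]
The system is \emph{$\gamma$-gapped} if, for every $U\subset V$, every pinning $\tau$ of $V\setminus U$ and every $f$,
\begin{equation}\label{eq:gap}
\gamma\Var_{\mu^\tau}(f)\le\sum_{x\in U}\mu^\tau[\Var_x f].
\end{equation}
Here $\Var_x$ is the conditional variance given all spins other than $\sigma_x$.
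\end{definition}

\subsection{Deterministic counting from spectral independence}

\begin{theorem}\label{thm:main}
For all fixed $q,\Delta,b,\gamma$, there is an FPTAS for the partition function of permissive, $b$-bounded, $\gamma$-gapped $q$-spin systems on graphs of maximum degree $\Delta$.
\end{theorem}

\begin{theorem}\label{thm:SI}
For all fixed $q,\Delta,b,\eta$, there is an FPTAS for the partition function of permissive, $b$-bounded, totally connected, $\eta$-spectrally independent $q$-spin systems on graphs of maximum degree $\Delta$.
\end{theorem}

For these systems, every sufficient condition for spectral independence in \cite{BCC22} therefore gives an FPTAS. This includes a Dobrushin matrix of spectral radius at most $1-\delta$. It also includes contraction of the Glauber dynamics in a weighted Hamming metric with arbitrary weights. Both conditions allow unbounded total influence.

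The exponent of the running time depends on the fixed parameters and is enormous. The theorems settle a question of complexity and do not give a practical algorithm.

\subsection{Contraction from spectral independence}

The proof uses the language of quantum circuits, but the algorithm is classical. It has three parts:
\[
\text{Spectral Gap}\ \Longrightarrow\ \text{Contraction}\ \Longrightarrow\ \text{Sparsity}\ \Longrightarrow\ \text{Self-Correction}.
\]

\paragraph{Contraction.}
Identify $L^2(\mu)$ with $(\mathbb C^q)^{\otimes V}$ by $f\mapsto f\sqrt\mu$. The Glauber Dirichlet form becomes a local Hamiltonian $H$ with ground state $\sqrt\mu$. Theorem~\ref{thm:contr} gives a circuit of constant depth, acting on the spins and on fresh ancillas, that fixes $\sqrt\mu$ and divides the energy of \emph{every} state by at least four. This is our converse to the theorem of \cite{BCC22,Liu21}, with the energy in the role of the expected Hamming distance. In a classical coupling the influences of a disagreement add up in $\ell^1$. Here they are amplitudes and add up in $\ell^2$, which is what an eigenvalue bound controls.

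\paragraph{Sparsity.}
Running the circuit forever moves any state isometrically onto the ancillas. For a local perturbation of $\sqrt\mu$, the excited ancillas lie, up to an error $e^{-cK}$, on a connected space-time set of size $K$. Such configurations span a space of dimension $e^{O(K)}$. With $K=O(\log(n/\varepsilon))$, each single-spin operator is thus represented by a matrix of polynomial size.

\paragraph{Self-correction.}
Suppose we know these matrices up to an error $\delta$. One Newton step makes them satisfy the relations of the spin algebra, on sparse states, up to $O(\delta^2)$. Now $O(\log n)$ rounds of the circuit turn every state into a sparse one. So we obtain an approximate representation of the \emph{full} matrix algebra on $q^n$ dimensions. All derivations of that algebra are inner. Hence the first-order error is only a change of basis, and it cancels when we recompute the matrices. The error drops to $\delta^2\,\mathrm{poly}(n,\log(1/\delta))$. We can then follow the matrices in small steps from a product measure to $\mu$ without accumulating error.

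\paragraph{Earlier ideas.}
The correspondence between reversible chains and local Hamiltonians is standard; see \cite{AT03}. Preparing ground states by local dissipation goes back to \cite{KBD08,VWC09}. The transfer of a state to the ancillas is the asymptotic completeness of K\"ummerer and Maassen \cite{KM00}. Lemma~\ref{lem:bochner} is a Bochner-type computation in the spirit of \cite{BCDP06}. Our induction over color classes was suggested by the $k$-partite factorization of \cite{BCC22}. Lemma~\ref{lem:inner} is a form of the averaging argument behind the stability of representations; compare \cite{Kaz82,CRSV17}. We prove the versions that we need.

\medskip
Section~\ref{sec:prelim} removes the hard constraints. Sections~\ref{sec:contr}, \ref{sec:sparse} and \ref{sec:self} prove the three implications. Section~\ref{sec:alg} gives the algorithm and the applications.

\section{Preliminaries}\label{sec:prelim}

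We write $N[x]$ for the closed neighborhood of $x$, and $\Ball_r(\Lambda)$ for the set of vertices within distance $r$ of $\Lambda$. A set is \emph{$r$-separated} if its points are at mutual distances greater than $r$. Inequalities between self-adjoint operators refer to the positive semidefinite order. An operator is called a \emph{contraction} if its norm is at most one. We assume $n\ge2$.

\subsection{Soft systems}

A \emph{soft system} with parameters $(q,d,b)$ consists of a graph on $V$, of maximum degree at most $d$ and diameter at most $2\log_2n$, and a weight $\wt=\prod_{x\in V}\varphi_x$. Each factor $\varphi_x:[q]^V\to[b,1]$ depends only on the spins of a clique containing $x$. The conditional law of $\sigma_x$ then depends only on the neighbors of $x$, and it gives each spin probability at least $b^{d+1}/q$.

We use the Holley--Stroock comparison \cite{HS87}: if the ratio of two weights lies in $[1/C,C]$, their optimal constants in \eqref{eq:gap} differ by a factor of at most $C^4$.

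Let $\cH=L^2(\mu)$, with complex scalars, and let $\omega\in\cH$ be the constant function $1$. The \emph{support} of an operator refers to the identification $f\mapsto f\sqrt\mu$ of $\cH$ with $(\mathbb C^q)^{\otimes V}$. Let $P_B$ be the conditional expectation given $\sigma_{V\setminus B}$, and put $h_x=1-P_{\{x\}}$. Then $h_x$ is a projection supported on $N[x]$, and $\ip f{h_xf}=\mu[\Var_xf]$. Comparison with a product measure gives
\begin{equation}\label{eq:localgap}
1-P_B\le C_{|B|}\sum_{x\in B}h_x.
\end{equation}

Let $\Av_x$ denote the uniform average over $\sigma_x$. Define
\[
g_x(\sigma)=\frac1{\mu(\sigma_x\mid\sigma_{V\setminus x})},\qquad
D_{x,a}f(\sigma)=f(\sigma^{x\leftarrow a})-\Av_xf(\sigma),\qquad
L_x=\sum_{a\in[q]}D_{x,a}^*D_{x,a}.
\]
The operators $D_{x,a}$ and $L_x$ are bounded and supported on $N[x]$. Since $\mu g_x$ does not depend on $\sigma_x$,
\begin{equation}\label{eq:L}
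L_xf=g_x\cdot(1-\Av_x)f,\qquad h_x\le L_x\le Ch_x .
\end{equation}

\begin{lemma}\label{lem:cov}
There is $R=R(q,d,b,\gamma)\ge4$ with the following property. Suppose that $\mu^\tau$ satisfies \eqref{eq:gap} and that $A\subset V$ is $R$-separated. Then the matrix $\big(\mathbf 1_{x\ne y}\Cov_{\mu^\tau}(g_x,g_y)\big)_{x,y\in A}$ has norm at most $1/2$.
\end{lemma}

\begin{proof}
Work in $L^2(\mu^\tau)$ and let $H=\sum_{z\in U}h_z$. Split the covariance matrix as $X+X'$, where
\[
X_{xy}=\Cov(e^{-tH}g_x,g_y),\qquad X'_{xy}=\int_0^t\sum_{z\in U\cap N[y]}\ip{h_ze^{-sH}g_x}{h_zg_y}\,ds .
\]
For a unit vector $c$ and $f=\sum_xc_xg_x$,
\[
0\le\ip c{Xc}\le e^{-\gamma t}\Var f\le\gamma^{-1}e^{-\gamma t}\ip f{Hf}\le Ce^{-\gamma t}.
\]
Fix $t$ so that this is at most $1/4$. Since $X\ge0$, its off-diagonal part also has norm at most $1/4$.

Run the continuous-time Glauber dynamics for time $s$. Changing the initial spin at $z$ can affect $N[x]$ only if there is a path $z,z_1,\dots,z_\ell\in N[x]$ whose vertices $z_1,\dots,z_\ell$ are updated in this order. Counting paths backwards from $N[x]$ gives
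\[
\sum_{y\ne x}|X'_{xy}|\le Ct\sum_{\ell\ge R-1}\frac{(dt)^\ell}{\ell!}.
\]
This is at most $1/4$ for large $R$. As $X'$ is symmetric, the lemma follows.
\end{proof}

\begin{definition}
A soft system is \emph{stratified}, with parameters $(q,d,b,\gamma,k)$, if it comes with a partition $V=V_1\cup\dots\cup V_k$ into $R$-separated sets such that \eqref{eq:gap} holds whenever $U=V_j\cup\dots\cup V_k$. Here $R$ is given by Lemma~\ref{lem:cov}, and classes may be empty.
\end{definition}

\subsection{Removing hard constraints}

Given a soft weight $\wt$ and an ordering $V=\{1,\dots,n\}$, define a path of soft weights by
\begin{equation}\label{eq:path}
\wt_i(\sigma)=\wt(1,\dots,1,\sigma_{i+1},\dots,\sigma_n),\qquad \wt_{i+u}=\wt_i^{1-u}\wt_{i+1}^u\quad(0\le u\le1).
\end{equation}
Thus $\wt_0=\wt$, and $\wt_n$ is constant.

\begin{lemma}\label{lem:soft}
From an input of Theorem~\ref{thm:main} one can compute in polynomial time a soft system with the same partition function, an ordering and a partition of $V$, such that every $\wt_s$, $s\in[0,n]$, is stratified. The new parameters depend only on the original ones.
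\end{lemma}

\begin{proof}
Color the input graph properly with $\Delta+1$ colors. Given $\xi\in[q]^V$, define $\sigma=\sigma(\xi)$ one color at a time. Call a spin \emph{allowed} at $x$ if it has nonzero field and is compatible with the spins already given to the neighbors of $x$. By permissiveness, some spin is allowed. Put $\sigma_x=\xi_x$ if $\xi_x$ is allowed, and otherwise let $\sigma_x$ be the least allowed spin.

The preimage of a feasible $\sigma$ is a product set $\prod_xF_x(\sigma)$, where $F_x$ depends on $\sigma_x$ and on the spins of the neighbors of smaller color. Give $\xi$ the original weight of $\sigma(\xi)$, divided by $\prod_x|F_x(\sigma(\xi))|$. This preserves the partition function. The new weight has one factor in $[b^{\Delta+1}/q,1]$ for each $x$, depending on $\xi$ in $\Ball_{\Delta+1}(x)$. Join all vertices at distance at most $2\Delta+2$, and add the edges of a balanced binary tree on $V$. The result is a soft system.

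Order $V$ in any way that refines the order of the colors, and pin $\xi$ on an initial segment. This determines a pinning $\tau$ of $\sigma$ on the same segment, and $\sigma$ has law $\mu^\tau$. Given $\sigma$, the free variables $\xi_x$ are independent and uniform on $F_x(\sigma)$. For a function $f(\xi)$, let $g=\bbE[f\mid\sigma]$. The Efron--Stein inequality and \eqref{eq:gap} give
\[
\Var f\le\sum_x\bbE\Var(f\mid\xi_{V\setminus x})+\gamma^{-1}\sum_x\bbE\Var(g\mid\sigma_{V\setminus x}),
\]
with sums over free vertices. Let $N$ be the closed neighborhood of $x$ in the input graph. Given $\sigma_{V\setminus x}$, the vector $\xi_{V\setminus N}$ is independent of $\sigma_x$. By Jensen's inequality,
\[
\bbE\Var(g\mid\sigma_{V\setminus x})\le\bbE\Var(f\mid\sigma_{V\setminus x},\xi_{V\setminus N})\le\bbE\Var(f\mid\xi_{V\setminus N}).
\]
With \eqref{eq:localgap}, this proves \eqref{eq:gap} for the soft system, with a new constant, under all pinnings of initial segments.

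The measure of $\wt_i$ is the product of such a pinned measure and a uniform measure. The ratio $\wt_{i+u}/\wt_i$ is bounded above and below. So all $\wt_s$ satisfy \eqref{eq:gap} under pinnings of initial segments, with a constant that does not depend on the chosen order. This constant determines $R$. Finally, split each color class greedily into a bounded number of $R$-separated sets, and order $V$ compatibly with these sets.
\end{proof}

In Sections~\ref{sec:contr}--\ref{sec:self} we fix a stratified system. The letters $C,c$ denote positive constants that depend only on its parameters and may change from line to line.

\section{Spectral gap implies contraction}\label{sec:contr}

\subsection{Circuits}

A \emph{gate} at $x$ of strength $\theta\in(0,1]$ acts on the spins of $N[x]$ and on its own ancilla. The ancilla is located at $x$ and has basis $\ket0,\dots,\ket q$. The gate is the unitary
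\[
\sU_x=\exp\Big(\sqrt\theta\sum_{a=1}^q\big(D_{x,a}\otimes\ket a\bra0-D_{x,a}^*\otimes\ket0\bra a\big)\Big).
\]
Expanding the exponential gives
\begin{equation}\label{eq:kraus}
\bra0\sU_x\ket0=\cos\sqrt{\theta L_x},\qquad
\bra a\sU_x\ket0=\sqrt\theta\,D_{x,a}\,\frac{\sin\sqrt{\theta L_x}}{\sqrt{\theta L_x}}\quad(a\ge1).
\end{equation}
A \emph{layer} consists of gates of a common strength at all vertices of one class $V_j$. These gates have disjoint supports. A \emph{circuit} $W$ is a product of layers. Its \emph{channel} is the positive unital map
\[
\cE_W(O)=\bra0W^*(O\otimes1)W\ket0 .
\]
Inverting a gate only changes signs in \eqref{eq:kraus}. So if the sequence of layers is a palindrome, then $\cE_{W^*}=\cE_W$.

Suppose that $W$ has a bounded number of layers and that $O$ is supported near $x$. Only a bounded number of gates fail to cancel in $W^*OW$, and likewise in $WOW^*$. We call their product $W'$ the \emph{cone}. Since $D_{y,a}P_B=0$ for $y\in B$,
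\begin{equation}\label{eq:cone}
W'(P_Bf\otimes0)=W'^*(P_Bf\otimes0)=P_Bf\otimes0\quad\text{if all gates of $W'$ are at vertices of $B$.}
\end{equation}

A weight $w:V\to(0,\infty)$ is \emph{$\alpha$-slow} if $w_x\le e^\alpha w_y$ for all adjacent $x,y$. We always take $\alpha\le1$. Put $H_w^U=\sum_{x\in U}w_xh_x$ and $H_w=H_w^V$.

\begin{theorem}\label{thm:contr}
There are $\alpha>0$ and a palindromic sequence of layers, both depending only on $(q,d,b,\gamma,k)$, such that the resulting circuit satisfies
\[
\cE_W(H_w)\le\tfrac14H_w\qquad\text{for every $\alpha$-slow $w$.}
\]
\end{theorem}

We prove by downward induction on $j$ that the statement holds for $H^U_w$, where $U=V_j\cup\dots\cup V_k$, with a circuit whose gates all lie in $U$. The case $j=k+1$ is trivial.

Fix $j$, and put $I=U\setminus V_j$ and $P=P_I$. Let $W_I$ be the circuit given by the induction hypothesis, and let $\cI$ be its channel. Let $w$ be slow enough for that hypothesis, and abbreviate $H=H^U_w$ and $H^I=H^I_w$. Thus $\cI(H^I)\le H^I/4$. We will alternate $W_I$ with a very weak layer on $V_j$. The spins in $I$ then stay close to equilibrium, so the weak layer sees the marginal on $V_j$. By Lemma~\ref{lem:cov}, this marginal is close to a product measure.

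\subsection{Local sums}

A \emph{local sum of range $r$} is an operator $O=\sum_xw_xO_x$ in which each $O_x$ is self-adjoint, is supported on $\Ball_r(x)$, has norm at most $r$, and satisfies $O_xP_{U\cap\Ball_r(x)}=0$. By \eqref{eq:localgap},
\begin{equation}\label{eq:locsum}
\pm O\le C_rH.
\end{equation}
By \eqref{eq:cone}, the channel of a circuit of bounded depth with gates in $U$ maps local sums to local sums of a larger range.

\begin{lemma}\label{lem:inner-relax}
Let $O$ be a local sum of range $r$, and let $\kappa>0$.
\begin{enumerate}
\item[(a)] For all $t\ge0$, we have $\pm\big(\cI^{t+1}(O)-\cI^t(O)\big)\le C_r2^{-t}(\kappa H+\kappa^{-1}H^I)$.
\item[(b)] If $POP\le0$, then $O\le C_r(\kappa H+\kappa^{-1}H^I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X=\cI(O_x)-O_x$, and let $B$ be a large enough ball around $x$. By \eqref{eq:cone}, we have $XP_{U\cap B}=0$ and $P_{I\cap B}XP_{I\cap B}=0$. Hence
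\[
|\ip f{Xf}|\le2\|X\|\,\|(1-P_{U\cap B})f\|\,\|(1-P_{I\cap B})f\|.
\]
Summing over $x$ and using \eqref{eq:localgap} proves (a) for $t=0$. Replace $\kappa$ by $2^{-t}\kappa$ and apply $\cI^t$. This gives
\[
\pm\big(\cI^{t+1}(O)-\cI^t(O)\big)\le C_r2^{-t}\big(\kappa\,\cI^t(H)+\kappa^{-1}H^I\big).
\]
Taking $O=H$ and $\kappa=1$ and iterating shows that $\cI^t(H)\le CH$ for all $t$. Part (a) follows.

By \eqref{eq:gap} and the induction hypothesis with constant weights, $\cI^t(1-P)\to0$. By the Cauchy--Schwarz inequality, $\cI^t(O)-\cI^t(POP)\to0$. In the setting of (b), this gives $\lim_t\cI^t(O)\le0$. Now sum (a) over $t$.
\end{proof}

\subsection{The effect of a weak layer}

Let $\cO$ be the channel of the layer on $V_j$ of strength $\theta$. Define
\[
\cL_x(O)=\sum_aD_{x,a}^*OD_{x,a}-\tfrac12(L_xO+OL_x),\qquad\cL=\sum_{x\in V_j}\cL_x.
\]
The map $\cL_x$ vanishes on operators supported away from $N[x]$, and $\cL$ maps local sums to local sums. Apply Taylor's formula to \eqref{eq:kraus}, one term $O_x$ at a time. With \eqref{eq:locsum}, this gives
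\begin{equation}\label{eq:taylor}
\cO(O)\le O+\theta\cL(O)+C_r\theta^2H
\end{equation}
for every local sum $O$ of range $r$.

\begin{lemma}\label{lem:bochner}
Let $Q=\cI^m\big(\sum_{x\in V_j}w_xL_x\big)$. If $m$ is large enough, and $w$ is $\alpha$-slow with $\alpha$ small enough in terms of $m$, then
\[
\cL(Q)\le-\tfrac16H+C_mH^I.
\]
\end{lemma}

\begin{proof}
In this proof $x$ and $y$ range over $V_j$. Put $c_x=\sqrt{w_x}$ and
\[
X=\sum_{x,y}c_xc_y\,\cL_x\big(\cI^m(L_y)\big).
\]
The terms of this sum vanish unless $\dist(x,y)\le C_m$. In that case $|c_xc_y-w_y|\le C_m\alpha w_y$. So \eqref{eq:locsum} gives
\begin{equation}\label{eq:sym}
\cL(Q)\le X+C_m\alpha H.
\end{equation}

Let $f=Pf$, that is, let $f$ be independent of $\sigma_I$. Then $D_{x,a}f$ is also independent of $\sigma_I$, and $W_I$ fixes both $f\otimes0$ and $D_{x,a}f\otimes0$. With $u=\sum_xc_xL_xf$ and $\sK=\bra0W_I\ket0$, we obtain
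\[
\ip f{Xf}=\sum_{x\ne y}c_xc_y\sum_{a,a'}\|D_{y,a'}D_{x,a}f\|^2-\operatorname{Re}\ip{\sK^mu}u .
\]
The terms with $x=y$ are absent because $D_{x,a'}D_{x,a}=0$.

We first show that the last term is close to $\|Pu\|^2$. For $z\in I$, we have $h_zL_xf=0$ unless $z$ is adjacent to $x$. Hence $\ip u{H^I_1u}\le C\ip f{Hf}$, where $H_1^I$ has unit weights. By \eqref{eq:gap} and the induction hypothesis, for all $t\ge0$,
\[
\|(1-P)\sK^tu\|^2\le\gamma^{-1}\ip u{\cI^t(H_1^I)u}\le C4^{-t}\ip f{Hf}.
\]
Since $P\sK=P$, it follows that $\operatorname{Re}\ip{\sK^mu}u\ge\|Pu\|^2-C2^{-m}\ip f{Hf}$.

Next put $f_x=(1-\Av_x)f$ and $\bar g_x=Pg_x\ge1$. By \eqref{eq:L}, $Pu=\sum_xc_x\bar g_xf_x$. Distinct $x,y\in V_j$ are not adjacent, so $\mu g_xg_y$ does not depend on $(\sigma_x,\sigma_y)$. For this measure, $1-\Av_x$ and $1-\Av_y$ are commuting orthogonal projections. Therefore
\[
\sum_{a,a'}\|D_{y,a'}D_{x,a}f\|^2=\mu\big[g_xg_y\,|(1-\Av_x)(1-\Av_y)f|^2\big]=\mu\big[g_xg_y\overline{f_x}f_y\big].
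\]
The functions $f_x$ do not depend on $\sigma_I$. Combining the estimates above gives
\[
\ip f{Xf}\le\mu\Big[\sum_{x\ne y}c_xc_y\Cov(g_x,g_y\mid\sigma_{V\setminus I})\,\overline{f_x}f_y-\sum_xc_x^2\bar g_x^2|f_x|^2\Big]+C2^{-m}\ip f{Hf}.
\]
By Lemma~\ref{lem:cov}, the expectation is at most
\[
-\frac12\sum_xw_x\,\mu\big[\bar g_x|f_x|^2\big]=-\frac12\sum_xw_x\ip f{L_xf}\le-\frac12\ip f{Hf}.
\]
For large $m$ and small $\alpha$, \eqref{eq:sym} now gives $P\big(\cL(Q)+H/5\big)P\le0$. Apply Lemma~\ref{lem:inner-relax}(b) with $\kappa$ small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:contr}}

We first claim that, for small $\theta$,
\begin{equation}\label{eq:leak}
\cO(H^I)\le2H^I+C\theta^2H .
\end{equation}
Let $z\in I$. Since $R\ge4$, at most one gate of the layer meets $N[z]$; say it is at $x$. The operator $D_{x,a}$ preserves independence of $\sigma_z$, so $h_zD_{x,a}=h_zD_{x,a}h_z$. By \eqref{eq:kraus},
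\[
\|h_z\bra0\sU_x\ket0f\|\le\|h_zf\|+C\theta\|h_xf\|,\qquad
\|h_z\bra a\sU_x\ket0f\|\le C\sqrt\theta\,\big(\|h_zf\|+\theta\|h_xf\|\big)\quad(a\ge1).
\]
Squaring and summing proves \eqref{eq:leak}.

We choose constants $a,m,\alpha,\theta$, in this order. Let $Q$ be as in Lemma~\ref{lem:bochner}, and put $\Psi=Q+(a/\theta)H^I$. Apply Lemma~\ref{lem:inner-relax}(a) to $\sum_{x\in V_j}w_xL_x$, with $t=m$ and $\kappa=\theta$. If $m$ is large in terms of $a$, this gives
\[
\cI(\Psi)\le Q+a\theta H+\frac a{3\theta}H^I .
\]
By \eqref{eq:taylor} and Lemma~\ref{lem:bochner}, we have $\cO(Q)\le Q-\theta H/7+C_m\theta H^I$ for small $\theta$. Using \eqref{eq:leak} and $\cO(H)\le CH$, we get
\[
\cO\cI(\Psi)\le Q-\Big(\frac17-Ca\Big)\theta H+\Big(\frac{2a}{3\theta}+C_m\theta\Big)H^I\le\Psi-\frac\theta8H .
\]
In the last step we took $Ca\le1/56$ and $C_m\theta^2\le a/3$. This is possible because $C$ does not depend on $a$, $m$ or $\theta$.

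Since $\cO\cI(\Psi)\ge0$, we have $\Psi\ge\theta H/8$. By \eqref{eq:locsum}, $\Psi$ is also at most a constant multiple of $H$. Hence $(\cO\cI)^t(H)\le C(1-c)^tH$. For a large constant $t$ we get $\cI(\cO\cI)^t(H)\le H/4$. The map $\cI(\cO\cI)^t$ is the channel of a palindromic circuit with gates in $U$, which completes the induction. \qed

\section{Contraction implies sparsity}\label{sec:sparse}

From now on, $W$ is the circuit of Theorem~\ref{thm:contr} repeated three times, and $\alpha\le1/4$. Thus
\[
\cE_W(H_w)=\cE_{W^*}(H_w)\le H_w/64\qquad\text{for all $\alpha$-slow $w$.}
\]
We merge the ancillas of $W$ at $x$ into a single ancilla of bounded dimension, and let $\sn_x=1-\ket0\bra0$ on it. A \emph{subcircuit} is obtained from $W$ or $W^*$ by deleting gates. Fix a constant $r$ such that, for every subcircuit, the cones of an operator on $N[x]$ are supported on $\Ball_{r/2}(x)$. By \eqref{eq:cone} and \eqref{eq:locsum}, there is $C_1\ge1$ such that every subcircuit $W'$ satisfies
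\[
\cE_{W'}(H_w)\le C_1H_w,\qquad\sum_xw_x\bra0W'^*\sn_xW'\ket0\le C_1H_w .
\]

\subsection{An exponential Lyapunov operator}

We apply $W$ repeatedly. The copy $W_t$ uses fresh ancillas, placed at the points $(x,t)$. Give $V\times\{0,1,2,\dots\}$ the product graph structure, and fix a root $o$ at time $0$. For a finite set $Y$, let $\st(Y)$ be the least number of edges in a connected subgraph containing $Y\cup\{o\}$. This function is monotone and subadditive, and $z\mapsto\st(Y\cup\{z\})$ is $1$-Lipschitz.

For $\lambda,\kappa\in[0,1]$, define
\[
\cQ_t^Y(\lambda,\kappa)=\sum_{\substack{A\subset V\\ r\text{-separated}}}\ \sum_{B\subset V\times\{1,\dots,t\}}\lambda^{|A|}\kappa^{|B|}\,e^{\alpha\st(Y\cup(A\times\{t\})\cup B)}\,h_A\,\sn_B ,
\]
where $h_A=\prod_{x\in A}h_x$ and $\sn_B=\prod_{z\in B}\sn_z$. All vectors below may have an extra tensor factor, called the \emph{register}, on which $\cQ$ acts trivially.

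\begin{lemma}\label{lem:lyap}
There is a constant $\lambda_0>0$ for which the following hold.
\begin{enumerate}
\item[(a)] Let $W'$ be a subcircuit that uses the ancillas of time $t+1$, with $\cE_{W'}(H_w)\le\rho H_w$ for all $\alpha$-slow $w$. If $24(\rho\lambda+C_1\kappa)\le\lambda'\le\lambda_0$, then
\[
\bra0W'^*\cQ^Y_{t+1}(\lambda,\kappa)W'\ket0\le\cQ^Y_t(\lambda',\kappa).
\]
\item[(b)] Let $\Lambda\times\{t\}\subset Y$. Let $O$ be a contraction acting on the spins and time-$t$ ancillas in $\Ball_r(\Lambda)$, and on the register. Then $O^*\cQ_t^Y(\lambda,\kappa)O\le C^{|\Lambda|}\cQ_t^Y(\lambda,\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(b) Let $\cQ'$ consist of the terms in which $A$ avoids $\Ball_{r+1}(\Lambda)$ and $B$ avoids $\Ball_r(\Lambda)\times\{t\}$. Deleting a point in these regions lowers $\st$ by at most $r+1$. So $\cQ'\le\cQ\le C^{|\Lambda|}\cQ'$. Since $\cQ'$ commutes with $O$, we have $O^*\cQ'O\le\cQ'$.

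(a) Fix the part $B$ of the second summation index at times at most $t$. The projection $\sn_B$ commutes with all the other operators involved. Put $F(A)=\exp\big(\alpha\st(Y\cup(A\times\{t\})\cup B)\big)$.

Consider a term with first index $A$ and with part $B'\times\{t+1\}$ at the last time. Extend $A$ to a maximal $r$-separated subset $A'$ of $A\cup B'$, and let $B''=B'\setminus(A'\setminus A)$. Then $B''\subset\Ball_r(A')$, and the exponential factor of the term is at most $F(A')e^{\alpha|A'|+\alpha r|B''|}$. Drop the projections at $B''$ and sum over $B''$. If $\lambda_0$ is small, this costs a factor of at most $2^{|A'|}$, because $\kappa\le\lambda_0$. So the sum over $A$ and $B'$ is at most
\[
\sum_{A'\ r\text{-separated}}F(A')\prod_{x\in A'}4(\lambda h_x+\kappa\sn_x).
\]
The factors have disjoint cones. Conjugating by $W'\ket0$ therefore replaces each factor by
\[
v_x=4\bra0W'^*(\lambda h_x+\kappa\sn_x)W'\ket0\ge0,
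\]
which is supported on $\Ball_{r/2}(x)$. With $u_x=\lambda'h_x/6$, our assumptions give
\begin{equation}\label{eq:onebody}
\sum_xw_xv_x\le\sum_xw_xu_x\qquad\text{for all $\alpha$-slow $w$.}
\end{equation}

It remains to replace the factors $v$ by factors $u$, one at a time. Let
\[
\Xi(i,j)=\sum F(\{x_1,\dots,x_{i+j}\})\,v_{x_1}\cdots v_{x_i}\,u_{x_{i+1}}\cdots u_{x_{i+j}},
\]
where the sum is over ordered $r$-separated tuples. Fix $A=\{x_2,\dots,x_{i+j}\}$, and let $X\ge0$ be the product of the corresponding factors. The weight $w_x=F(A\cup\{x\})$ is $\alpha$-slow. By \eqref{eq:onebody},
\[
\sum_{x\notin\Ball_r(A)}w_xv_xX\le X^{1/2}\Big(\sum_{x\in V}w_xu_x\Big)X^{1/2}\le\sum_{x\notin\Ball_r(A)}w_xu_xX+a|A|F(A)X,
\]
where $a=C\lambda_0$. Thus
\[
\Xi(i,j)\le\Xi(i-1,j+1)+a(i+j-1)\,\Xi(i-1,j).
\]
Iterating gives $\Xi(m,0)\le\sum_{j=1}^m\binom mj(am)^{m-j}\,\Xi(0,j)$ for $m\ge1$. There is no term $j=0$, because the last coefficient in the recursion vanishes when $i+j=1$. Take $\lambda_0$ so small that $ae\le1/2$. Then $\sum_{l\ge0}(a(j+l))^l/l!\le2e^j\le6^j$ for $j\ge1$. Hence
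\[
\sum_{m\ge0}\frac{\Xi(m,0)}{m!}\le\sum_{j\ge0}6^j\,\frac{\Xi(0,j)}{j!}=\sum_{A\ r\text{-separated}}F(A)\,\lambda'^{|A|}h_A .
\]
Multiply by $\kappa^{|B|}\sn_B$ and sum over $B$.
\end{proof}

Put $\lambda_1=\lambda_0/(24C_1)$ and $\kappa_1=\lambda_1/(48C_1)$. We use part (a) in three cases:
\begin{itemize}
\item for $W$, with $\lambda=\lambda'=\lambda_1$ and $\kappa=\kappa_1$;
\item for $W$ or $W^*$, with $\kappa=0$ and $\lambda/2\le\lambda'\le\lambda_0$;
\item for any subcircuit, with $\kappa=0$, $\lambda=\lambda_1$ and $\lambda'=\lambda_0$.
\end{itemize}
Define a norm by $\|\psi\|_*^2=\ip\psi{\cQ_0^\emptyset(\lambda_1,0)\psi}$. The operator here acts only on the spins. Projection to time $0$ and subadditivity give
\begin{equation}\label{eq:Qcomp}
\cQ_0^\emptyset(\lambda,0)\le\cQ_t^Y(\lambda,0),\qquad\cQ_0^Y(\lambda,\kappa)\le e^{\alpha\st(Y)}\cQ_0^\emptyset(\lambda,0).
\end{equation}
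The diameter is $O(\log n)$. So, by part (b), a contraction $O$ on at most $d+1$ spins and the register satisfies
\begin{equation}\label{eq:insert}
O^*\cQ_0^\emptyset(\lambda,0)O\le n^C\cQ_0^\emptyset(\lambda,0).
\end{equation}

\subsection{The space of records}

A \emph{record} $\mathbf a=(a_1,a_2,\dots)$ assigns a basis state $a_t$ to the ancillas of each time $t$, with finitely many nonzero entries. Its \emph{cost} is $\st(S)$, where $S$ is the set of points with a nonzero entry. Let $\cF$ be the Hilbert space with the records as an orthonormal basis. Let $\Pi_K$ be the projection onto the span $\cF_K$ of the records of cost at most $K$. The space-time graph has bounded degree. So $\dim\cF_K\le C^K$, and the basis of $\cF_K$ can be listed in time $C^K\,\mathrm{poly}(n)$.

Split $S$ uniformly at random into $p=\lceil1/\kappa_1\rceil$ parts $S_1,\dots,S_p$. Jensen's inequality and subadditivity give
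\[
\sum_{B\subset S}\kappa_1^{|B|}e^{\alpha\st(B)}\ge\bbE\,e^{\alpha\st(S_1)}\ge e^{\alpha\st(S)/p}.
\]
Keeping only the terms with $A=\emptyset$, we obtain
\begin{equation}\label{eq:cost}
\cQ_t^Y(\lambda_1,\kappa_1)\ge e^{2c\cdot\mathrm{cost}}
\end{equation}
on the ancillas of the first $t$ times.

Let $\sK_a=\bra aW\ket0$, and define $\cJ:\cH\to\cF$ by
\[
\ip{\mathbf a}{\cJ\psi}=\ip\omega{\sK_{a_t}\cdots\sK_{a_1}\psi}\qquad\text{for $t$ large.}
\]
This does not depend on $t$, because $\sK_0^*\omega=\omega$. By \eqref{eq:gap} and Theorem~\ref{thm:contr}, we have $\cE_W^t(P_V)\to1$. So $\cJ$ is an isometry, and $\cJ\omega=\ket0$. Lemma~\ref{lem:lyap}(a) and \eqref{eq:cost} give
\begin{equation}\label{eq:tail}
\|(1-\Pi_K)\cJ\psi\|\le e^{-cK}\|\psi\|_* .
\end{equation}

\subsection{Two families of sparse vectors}

Put $T=\lceil2\log_2n\rceil$. Let $\cN$ be a separate copy of the ancilla space for the times $1,\dots,T$, and let $\Pi'_K$ be the projection onto cost at most $K$ in $\cN$.

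\begin{definition}
Let $\psi$ be a vector of norm at most one on the spins and the register. A \emph{staircase from $\psi$} is a vector
\[
\zeta=O_TW_T\cdots O_1W_1(\psi\otimes0_\cN).
\]
Here $O_t$ is a contraction on the spins and time-$t$ ancillas in $\Ball_r(\Lambda_{t-1})$, and on the register. The sets satisfy $1\le|\Lambda_t|\le d+1$ and $\Lambda_t\subset\Ball_r(\Lambda_{t-1})$.
\end{definition}

\begin{lemma}\label{lem:stair}
Every staircase $\zeta$ from $\psi$ satisfies
\[
\|\zeta\|_*\le n^C,\qquad\|(1-\Pi_K')\zeta\|\le n^Ce^{-cK}\|\psi\|_* .
\]
\end{lemma}

The first bound does not depend on $\|\psi\|_*$. This is what will give us access to all of $\cH$.

\begin{proof}
Let $Y=\bigcup_t\Lambda_{t-1}\times\{t\}$, so that $\st(Y)\le C\log n$. Apply the two parts of Lemma~\ref{lem:lyap} alternately, with $\kappa=0$, halving $\lambda$ at each step. Since $\st(A\times\{0\})\le2|A|\log_2n$ and $\alpha\le1/4$, we get
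\[
\|\zeta\|_*^2\le C^Te^{\alpha\st(Y)}\|\cQ_0^\emptyset(2^{-T}\lambda_1,0)\|\le n^C(1+2^{-T}n)^n\le n^{C'}.
\]
For the second bound, keep the parameters $(\lambda_1,\kappa_1)$ throughout, and use \eqref{eq:Qcomp} and \eqref{eq:cost}.
\end{proof}

Now let the register $\cR$ be a copy of the ancilla space for the times $1,\dots,K$. It contains $\cF_K$. List the gates of $K$ rounds of $W$, acting on $\cH\otimes\cR$, in order as $\sU_1,\dots,\sU_\ell$. Here $\ell\le CnK$. Put $\Gamma_i=\sU_i\ket0\bra0_i$, where the projection acts on the ancilla of the $i$-th gate. For an operator $O$ on $\cH$ and $\phi,\phi'\in\cF_K$,
\begin{equation}\label{eq:word}
\ip{\phi'}{\cJ O\cJ^*\phi}=\big\langle\omega\otimes\phi',\ \Gamma_\ell\cdots\Gamma_1\,O\,\Gamma_1^*\cdots\Gamma_\ell^*\,(\omega\otimes\phi)\big\rangle,
\end{equation}
because $\Gamma_1^*\cdots\Gamma_\ell^*(\omega\otimes\phi)=\cJ^*\phi\otimes0$.

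\begin{lemma}\label{lem:word}
Let $\phi\in\cF_K$ be a unit vector, and let $O$ be a contraction on at most $d+1$ spins. Apply the factors in \eqref{eq:word} to $\omega\otimes\phi$ one at a time. Every resulting vector $\chi$ satisfies $\|\chi\|_*\le n^CC^K$. In particular, $\|O\cJ^*\phi\|_*\le n^CC^K$.
\end{lemma}

\begin{proof}
Since $\dim\cF_K\le C^K$, we may assume that $\phi$ is a record $\mathbf a$. The first half of the product applies $\sK_{a_K}^*,\dots,\sK_{a_1}^*$ to $\omega$, in this order. Write
\[
\sK_a^*=\bra0(W^*X_aW)\,W^*\ket0,
\]
where $X_a$ is a unitary on the nonzero ancillas of $a$ that maps $\ket0$ to $\ket a$. This is a round of $W^*$, followed by a contraction near the support of $a$ and a projection of the ancillas. When $\kappa=0$, the projection can only decrease the expectation of $\cQ$.

Let $Y$ be the support of $\mathbf a$, reflected by $t\mapsto K+1-t$. Then $|Y|\le K$ and $\st(Y)\le2K+1$. The initial expectation of $\cQ_0^Y(\lambda_0,0)$ is $e^{\alpha\st(Y)}$. By Lemma~\ref{lem:lyap} and \eqref{eq:Qcomp}, the expectation of $\cQ_0^\emptyset(\lambda_0,0)$ is at most $C^K$ after any number of complete rounds. The factor $O$ multiplies this bound by $n^C$, by \eqref{eq:insert}. The complete rounds in the second half are rounds of $W$, and the bound persists through them.

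A final incomplete round is handled in the same way, with a subcircuit in place of $W$ or $W^*$. It changes the parameter from $\lambda_0$ to $\lambda_1$.
\end{proof}

\section{Sparsity implies self-correction}\label{sec:self}

The \emph{generators} are the matrix units $e^x_{ij}=\ket i\bra j$ on the spin at $x$. An \emph{assignment} $\pi$ associates an operator with each generator, subject to $\pi(e^*)=\pi(e)^*$.

Given $\delta\in(0,1/n)$, we use three cutoffs $K_1\le K_2\le K_3$. The first is a large constant multiple of $\log(n/\delta)$, and each of the others is a large constant multiple of the one before. The assignment we want to compute is
\[
M(e)=\Pi_{K_2}\,\cJ e\cJ^*\,\Pi_{K_2}.
\]
A \emph{$\delta$-approximation} is an assignment $\tilde\pi$ on $\cF_{K_2}$ with $\|\tilde\pi(e)-M(e)\|\le\delta$ for all generators $e$.

\begin{theorem}\label{thm:self}
There is a constant $C_0$ such that the following holds for $\delta\le n^{-C_0}$. From a $\delta$-approximation one can deterministically compute, in time $(n/\delta)^{C}$, an assignment on $\cF_{K_2}$ that is within $\delta/4$ of $M$ on every generator.
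\end{theorem}

\subsection{Two algebraic lemmas}

Let $O=\sum_{\mathbf i,\mathbf j\in[q]^B}\ket{\mathbf i}\bra{\mathbf j}\otimes O_{\mathbf{ij}}$ act on the spins of $B$ and on some ancillas. For an assignment $\pi$, define
\begin{equation}\label{eq:subst}
\pi^B(O)=\sum_{\mathbf i,\mathbf j}s_{\mathbf i}^*\,O_{\mathbf{ij}}\,s_{\mathbf j},\qquad s_{\mathbf j}=\prod_{y\in B}\pi(e^y_{1j_y}),
\end{equation}
with the product taken in a fixed order. If $\pi(e)=e$ for all $e$, then $\pi^B(O)=O$. In general, $\pi^B(O)^*=\pi^B(O^*)$. Let $\nu(\pi)\ge1$ bound the norms of all $\pi(e)$ and of all columns $(\pi(e^y_{1j}))_{j\in[q]}$. The column $(s_{\mathbf j})_{\mathbf j}$ is a composition of $|B|$ such columns, so
\begin{equation}\label{eq:norm}
\|\pi^B(O)\|\le\nu(\pi)^{2|B|}\|O\|.
\end{equation}

We consider three kinds of \emph{relations} $p(\pi)$:
\begin{align*}
&\text{(R1)}\quad\pi(e^x_{ij})\pi(e^x_{i'j'})-\mathbf 1_{j=i'}\,\pi(e^x_{ij'}),\\
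&\text{(R2)}\quad[\pi(e^x_{ij}),\pi(e^y_{i'j'})]\qquad(x\ne y),\\
&\text{(R3)}\quad\pi^{N[x]}(h_x)\,P_0.
\end{align*}
Here $P_0$ is the projection onto the empty record. Each relation involves at most $d+1$ vertices, and each vanishes for the assignment $e\mapsto\cJ e\cJ^*$. For a polynomial $p$ in the generators, $p'(\pi)[E]$ denotes the part of $p(\pi+E)$ that is linear in $E$.

\begin{lemma}\label{lem:expand}
Let $A_i=a_i+E_i$ for $1\le i\le m$, where $\|a_i\|\le1$, $\|A_i\|\le\nu$ and $\nu\ge1$. Given vectors $\zeta,\zeta'$, put $\zeta_i=a_{i-1}\cdots a_1\zeta$ and $\zeta_i'=a_{i+1}^*\cdots a_m^*\zeta'$. Suppose that $\|E_i\zeta_i\|\le\beta$ and $\|E_i^*\zeta_i'\|\le\beta$ for all $i$. Then $X=A_m\cdots A_1-a_m\cdots a_1$ satisfies
\[
\|X\zeta\|\le m\nu^m\beta,\qquad\Big|\ip{\zeta'}{X\zeta}-\sum_i\ip{\zeta_i'}{E_i\zeta_i}\Big|\le m^2\nu^m\beta^2 .
\]
\end{lemma}

\begin{proof}
We have $X\zeta=\sum_iA_m\cdots A_{i+1}E_i\zeta_i$. Telescoping again from the left shows that the difference in the second bound equals $\sum_{i<j}\ip{E_j^*\zeta_j'}{A_{j-1}\cdots A_{i+1}E_i\zeta_i}$.
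\end{proof}

\begin{lemma}\label{lem:inner}
Let $\Phi$ be a unital $*$-representation of the algebra of operators on the spins of $B$. Let $|\cdot|$ be a seminorm on operators such that $|\Phi(u)X\Phi(v)|\le|X|$ for all contractions $u,v$. Suppose that $|p'(\Phi)[E]|\le\beta$ for all relations (R1) and (R2) on $B$. Then there is an operator $S$, which is a polynomial in the values of $E$ and $\Phi$, such that
\[
\big|E(e)-[S,\Phi(e)]\big|\le C|B|\beta\qquad\text{for all generators $e$ on $B$.}
\]
\end{lemma}

\begin{proof}
We omit $\Phi$ from the notation, and write $\approx$ for equality up to $C\beta$ in the seminorm. Extend $E$ linearly at each vertex, and number the vertices of $B$. Let $\mathsf G_i$ be the group of signed permutation matrices at vertex $i$. It spans the operators at that vertex. For $u\in\mathsf G_i$, put $c_i(u)=E(u)u^{-1}$. Let $S_i$ be the average of $c_i$ over $\mathsf G_i$, and let $\mathsf A_i(X)$ be the average of $uXu^{-1}$.

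Fix $v\in\mathsf G_j$. By (R1), $c_j(vu)\approx c_j(v)+vc_j(u)v^{-1}$ for $u\in\mathsf G_j$. By (R2), $c_i(u)-vc_i(u)v^{-1}\approx c_j(v)-uc_j(v)u^{-1}$ for $u\in\mathsf G_i$ with $i\ne j$. Averaging over $u$ gives
\[
S_j-vS_jv^{-1}\approx c_j(v),\qquad S_i-vS_iv^{-1}\approx(1-\mathsf A_i)\,c_j(v)\quad(i\ne j).
\]
Define $S=\sum_i\mathsf A_1\cdots\mathsf A_{i-1}S_i$. The maps $\mathsf A_i$ commute and do not increase the seminorm. The terms with $i>j$ commute with $v$. So, up to $C|B|\beta$, the operator $S-vSv^{-1}$ equals
\[
\sum_{i<j}\mathsf A_1\cdots\mathsf A_{i-1}(1-\mathsf A_i)\,c_j(v)+\mathsf A_1\cdots\mathsf A_{j-1}\,c_j(v)=c_j(v).
\]
Multiply by $v$ on the right.
\end{proof}

\subsection{The Newton step}

\begin{lemma}\label{lem:newton}
From a $\delta$-approximation $\tilde\pi$ one can compute, in time $(n/\delta)^C$, an assignment $\pi$ on $\cF_{K_2}$ such that
\[
\|\pi(e)-M(e)\|\le3\delta,\qquad\|\Pi_{K_1}\,p(\pi)\,\Pi_{K_1}\|\le C\delta^2
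\]
for all generators $e$ and all relations $p$.
\end{lemma}

\begin{proof}
Let $O$ be a contraction on at most $d+1$ spins. By Lemma~\ref{lem:word} and \eqref{eq:tail}, the choice of $K_2$ ensures that
\[
\|(1-\Pi_{K_2})\,\cJ O\cJ^*\,\Pi_{K_1}\|\le e^{-cK_2}n^CC^{K_1}\le\delta^2 .
\]
Removing the projections $\Pi_{K_2}$ from $p(M)\Pi_{K_1}$ one at a time, starting from the right, gives $\|p(M)\Pi_{K_1}\|\le C\delta^2$.

Now minimize the convex function
\[
\max_p\big\|\Pi_{K_1}\big(p(\tilde\pi)+p'(\tilde\pi)[\pi-\tilde\pi]\big)\Pi_{K_1}\big\|
\]
over the assignments $\pi$ with $\|\pi(e)-\tilde\pi(e)\|\le\delta$ for all $e$. On this set, the expression in parentheses is within $C\delta^2$ of $p(\pi)$. The point $\pi=M$ is feasible, so the minimum is at most $C\delta^2$. The program has dimension $(n/\delta)^C$, and its feasible set contains a Euclidean ball of radius $\delta$ around $\tilde\pi$. The ellipsoid method \cite{GLS88} solves it to accuracy $\delta^2$ in polynomial time.
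\end{proof}

\subsection{Extending the relations to all states}

We work on $\cF\otimes\cN\otimes\cR$, where $\cR$ is the register of \eqref{eq:word} with $K=K_2$. Identify $\cH$ with $\cJ\cH\subset\cF$, and extend operators on $\cH$ by zero. From now on, $P_0$ denotes the projection onto $0_\cF\otimes0_\cN\otimes\cR$.

Let $W_t$ act on $\cH\otimes\cN$. Put $W_{>t}=W_T\cdots W_{t+1}$ and
\[
\Phi_t(O)=W_{>t}\,O\,W_{>t}^*,\qquad\text{so that}\quad\Phi_{t-1}(e)=\Phi_t(W_teW_t^*).
\]
We imitate this recursion, starting from the assignment $\pi$ of Lemma~\ref{lem:newton}, extended by zero:
\begin{equation}\label{eq:rec}
\pi_T=\pi,\qquad\pi_{t-1}(e^x_{ij})=\pi_t^{\Ball_r(x)}\big(W_te^x_{ij}W_t^*\big).
\end{equation}
Both $\pi_t(e)$ and $\Phi_t(e)$ act trivially on $\cR$ and on the ancillas in $\cN$ of times at most $t$.

For $1\le|\Lambda|\le d+1$, let $\cC_t(\Lambda)$ be the set of staircases with $O_s=1$ for $s>t$ and with $\Lambda\subset\Ball_r(\Lambda_{t-1})$. For $t=0$ there is no condition on $\Lambda$, and
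\[
\cC_0=\{W_{>0}(\psi\otimes0):\|\psi\|\le1\}.
\]
By Lemma~\ref{lem:stair} and \eqref{eq:tail}, the choice of $K_1$ ensures that
\begin{equation}\label{eq:cold}
\|(1-\Pi_{K_1})\zeta\|\le\delta^2\qquad\text{for every staircase $\zeta$.}
\end{equation}

\begin{lemma}\label{lem:extend}
There is a constant $C_2$ with the following property. Put $\delta_t=C_2^{T-t+1}\delta$, and suppose that $\delta_0\le1$. Let $\zeta,\zeta'\in\cC_t(\Lambda)$, and let the generator $e$ and the relation $p$ involve only vertices of $\Lambda$. Then
\[
\nu(\pi_t)\le1+\delta_t,\qquad\|(\pi_t(e)-\Phi_t(e))\zeta\|\le\delta_t,\qquad|\ip{\zeta'}{p(\pi_t)\zeta}|\le\delta_t^2 .
\]
\end{lemma}

\begin{proof}
For $t=T$ this follows from Lemma~\ref{lem:newton} and \eqref{eq:cold}, since $e\zeta$ is again a staircase.

Assume the statement for $t$. The first bound for $t-1$ follows from \eqref{eq:norm}. Fix $\Lambda$, and put $B=\Ball_r(\Lambda)$. Let $\cD$ be the set of vectors $\Phi_t(O)\zeta$, where $\zeta\in\cC_{t-1}(\Lambda)$ and $O$ is a contraction on the spins and time-$t$ ancillas in $B$, and on the register. This set is invariant under these operators $\Phi_t(O)$ and under $P_0$. Moreover,
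\[
\cC_{t-1}(\Lambda)\subset\cD\subset\cC_t(\Lambda')\qquad\text{for all $\Lambda'\subset B$ with $1\le|\Lambda'|\le d+1$.}
\]
Put $|X|=\sup_{\zeta,\zeta'\in\cD}|\ip{\zeta'}{X\zeta}|$, and write $X\equiv X'$ if $|X-X'|\le C\delta_t^2$. Let $E=\pi_t-\Phi_t$.

Let $p$ be a polynomial of bounded size in the generators on $B$, whose coefficients are contractions on the time-$t$ ancillas in $B$. Lemma~\ref{lem:expand}, applied to each monomial, gives
\[
\|(p(\pi_t)-p(\Phi_t))\zeta\|\le C\delta_t\quad(\zeta\in\cD),\qquad p(\pi_t)\equiv p(\Phi_t)+p'(\Phi_t)[E].
\]
By \eqref{eq:rec}, the first of these estimates proves the second bound of the lemma for $t-1$.

Taking for $p$ a relation (R1) or (R2) gives $p'(\Phi_t)[E]\equiv0$. Compressing $E$ to $\cH\otimes\cN\otimes\cR$ does not change these seminorms, so Lemma~\ref{lem:inner} applies. It gives an operator $S$ with $E(e)\equiv[S,\Phi_t(e)]$ for all generators on $B$. This operator acts trivially on the time-$t$ ancillas, so it commutes with the coefficients. Hence, for every $p$ as above,
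\begin{equation}\label{eq:gauge}
p(\pi_t)\equiv p(\Phi_t)+[S,p(\Phi_t)].
\end{equation}
By \eqref{eq:rec}, a relation (R1) or (R2) for $\pi_{t-1}$ on $\Lambda$ is such a polynomial in $\pi_t$, and this polynomial vanishes at $\Phi_t$. By \eqref{eq:gauge}, the relation is $\equiv0$.

It remains to treat (R3). We have $\Phi_t(h_y)P_0=0$. So \eqref{eq:gauge} and the relation (R3) for $\pi_t$ give
\[
\Phi_t(h_y)\,SP_0\equiv0\qquad\text{whenever $N[y]\subset B$.}
\]
For $N[x]\subset\Lambda$, \eqref{eq:gauge} gives in the same way
\[
\pi_{t-1}^{N[x]}(h_x)P_0\equiv-\Phi_t(W_th_xW_t^*)\,SP_0 .
\]
Let $B'$ consist of $x$ and the vertices of the gates in the cone of $W_th_xW_t^*$. Let $X$ be $W_th_xW_t^*$ multiplied on the right by the projection of the ancillas of that cone onto $\ket0$. By \eqref{eq:cone}, $XP_{B'}=0$. By \eqref{eq:localgap}, $X=X'\sum_{y\in B'}h_y$ for a bounded operator $X'$ supported in $B$. On the range of $SP_0$, the time-$t$ ancillas are in the state $\ket0$. Therefore
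\[
\Phi_t(W_th_xW_t^*)\,SP_0=\Phi_t(X')\sum_{y\in B'}\Phi_t(h_y)\,SP_0\equiv0 .
\]
No constant in this argument depends on $t$ or on $C_2$. Taking $C_2$ large completes the induction.
\end{proof}

Since $T=O(\log n)$, we have $\delta_0\le n^C\delta$. At $t=0$, the relations hold on a copy of the whole unit ball of $\cH$. We now use this to evaluate \eqref{eq:word}. If the $i$-th gate is at $x$, put $\hat\Gamma_i=\pi_0^{N[x]}(\Gamma_i)$. Define $\hat M(e)$ on $\cF_{K_2}\subset\cR$ by
\begin{equation}\label{eq:new}
\ip{\phi'}{\hat M(e)\phi}=\big\langle0\otimes0\otimes\phi',\ \hat\Gamma_\ell\cdots\hat\Gamma_1\,\pi_0(e)\,\hat\Gamma_1^*\cdots\hat\Gamma_\ell^*\,(0\otimes0\otimes\phi)\big\rangle .
\end{equation}

\begin{lemma}\label{lem:quad}
If $\ell\delta_0\le1$, then $\|\hat M(e)-M(e)\|\le\ell^2n^C\delta^2$.
\end{lemma}

\begin{proof}
Use the seminorm defined by $\cC_0$. This set is invariant under $\Phi_0(O)$ for every contraction $O$ on $\cH\otimes\cR$. As before, Lemmas~\ref{lem:expand} and \ref{lem:extend} verify the hypothesis of Lemma~\ref{lem:inner}, now with $B=V$ and $\beta=C\delta_0^2$. We obtain a single operator $S$, acting trivially on $\cR$, such that \eqref{eq:gauge} holds at $t=0$ with error $Cn\delta_0^2$. This applies to all polynomials of bounded size whose coefficients are contractions on $\cR$.

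Let $X$ be the product in \eqref{eq:word} with $O=e$. Each factor in \eqref{eq:new} has norm at most $1+C\delta_0$. By Lemma~\ref{lem:expand}, the product in \eqref{eq:new} equals
\[
\Phi_0(X)+[S,\Phi_0(X)]
\]
up to $Cn\ell^2\delta_0^2$ in the seminorm. The first term contributes exactly $M(e)$. Let $\bar S=\bra0W_{>0}^*SW_{>0}\ket0$, an operator on $\cH$. The second term contributes $\ip{\omega\otimes\phi'}{[\bar S,X](\omega\otimes\phi)}$.

The operator $\pi_0^{N[x]}(h_x)$ is self-adjoint. So the relation (R3) and its adjoint, together with \eqref{eq:gauge}, give
\[
\|h_x\bar S\omega\|+\|h_x\bar S^*\omega\|\le Cn\delta_0^2\qquad\text{for all }x.
\]
Let $s=\ip\omega{\bar S\omega}$. By \eqref{eq:gap} with $U=V$, the vectors $\bar S\omega$ and $\bar S^*\omega$ are within $Cn^{3/2}\delta_0^2$ of $s\omega$ and $\bar s\omega$, respectively. The two multiples of $s$ cancel in the commutator. Since $\|X\|\le1$, the second term contributes at most $Cn^{3/2}\delta_0^2$ for unit vectors $\phi,\phi'$.
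\end{proof}

\subsection{Proof of Theorem~\ref{thm:self}}

The space $\cN$ has exponential dimension, so the algorithm truncates it. Write $\Pi'=\Pi'_{K_3}$. Put $\check\pi_T(e)=\pi(e)\otimes\Pi'$. Define $\check\pi_{t-1}$ from $\check\pi_t$ by \eqref{eq:rec}, with each coefficient $O_{\mathbf{ij}}$ in \eqref{eq:subst} replaced by $\Pi'O_{\mathbf{ij}}\Pi'$. The bound \eqref{eq:norm} remains valid. The output $\check M(e)$ is given by \eqref{eq:new} with $\check\pi_0$ in place of $\pi_0$.

\emph{Running time.} The operators $\check\pi_t(e)$ are matrices on $\cF_{K_2}\otimes\Pi'\cN$, which has dimension $(n/\delta)^C$. There are $q^2n(T+1)$ of them, and each is computed from earlier ones by a bounded number of matrix operations. In \eqref{eq:new}, the ancilla of the $i$-th gate is used only by the two factors with index $i$. So, for basis vectors $\phi,\phi'$, the entry of $\check M(e)$ is an entry of a product of $2\ell+1$ matrices of the same dimension. The total time is $(n/\delta)^C$.

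\emph{Error.} Call $\psi$ \emph{admissible} if $\|\psi\|\le1$ and $\|\psi\|_*\le n^CC^{K_2}$. Here $C$ is chosen so that the vectors of Lemma~\ref{lem:word} are admissible, and remain so after one more contraction as in \eqref{eq:insert}. By Lemma~\ref{lem:stair}, the choice of $K_3$ ensures that $\|(1-\Pi')\zeta\|\le\delta^2$ for every staircase $\zeta$ from an admissible vector.

Restrict the sets $\cC_t(\Lambda)$ and $\cD$ to such staircases. We claim that, after increasing $C_2$,
\[
\|(\check\pi_t(e)-\Phi_t(e))\zeta\|\le\delta_t,\qquad|\ip{\zeta'}{(\check\pi_t(e)-\pi_t(e))\zeta}|\le\delta_t^2
\]
for generators $e$ on $\Lambda$ and $\zeta,\zeta'\in\cC_t(\Lambda)$. This is clear for $t=T$. For the inductive step, use Lemma~\ref{lem:expand} to expand both $\check\pi_{t-1}(e)$ and $\pi_{t-1}(e)$ around $\Phi_t$ and the untruncated coefficients. Truncating a coefficient changes its action on $\cD$ by at most $2\delta^2$. So the terms of order zero agree, the terms of order one differ by at most $C\delta_t^2$, and the remainders are at most $C\delta_t^2$. This proves the claim.

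Expand the two versions of \eqref{eq:new} in the same way. All vectors that occur in Lemma~\ref{lem:expand} come from admissible vectors. Hence $\|\check M(e)-\hat M(e)\|\le C\ell^2\delta_0^2$. With Lemma~\ref{lem:quad} and $\ell\le Cn\log(n/\delta)$, we conclude that
\[
\|\check M(e)-M(e)\|\le n^C\log^2(n/\delta)\,\delta^2 .
\]
If $C_0$ is large, then $\ell\delta_0\le1$, and the right-hand side is at most $\delta/8$.

Finally, the entries of the gates can be computed to any precision, and the computation after the Newton step amplifies rounding errors by at most $(n/\delta)^C$. So $O(\log(n/\delta))$ bits of precision keep the total error below $\delta/4$. \qed

\section{The approximation scheme}\label{sec:alg}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:soft}, and let $\mu_s$ be the measure with weight $\wt_s$. All these systems are stratified with the same graph, partition and parameters. So they use the same sequence of layers and the same space $\cF_{K_2}$. The sequence of layers is a fixed finite object, built into the algorithm. Put $\delta=\min\{n^{-C_0},c\varepsilon/n\}$, and let $M_s$ be the assignment $M$ for $\mu_s$.

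On each interval $[i,i+1]$, at most $d+1$ factors of $\wt_s$ vary. So, in the coordinates of $(\mathbb C^q)^{\otimes V}$, the vector $\sqrt{\mu_s}$ and every gate are $C$-Lipschitz in $s$. By \eqref{eq:word},
\[
\|M_s(e)-M_{s'}(e)\|\le C\ell\,|s-s'| .
\]
Choose a grid in $[0,n]$ that contains the integers and has $O(n\ell/\delta)$ points, such that this bound is at most $\delta/2$ for consecutive points.

At $s=n$ the measure is uniform, and each gate acts on a single spin and its ancilla. So every entry of $M_n(e)$ is a product of $n$ explicit numbers, and we compute a $\delta$-approximation directly. Given a $\delta$-approximation at a grid point, Theorem~\ref{thm:self} reduces its error to $\delta/4$. The result is a $\delta$-approximation at the next smaller grid point. In polynomial time, we thus obtain $\delta$-approximations of $M_i$ for all integers $i$.

Since $\cJ\omega=\ket0$, we have $\bra0M_{i-1}(e^i_{11})\ket0=\mu_{i-1}(\sigma_i=1)$. By \eqref{eq:path}, this is the probability under $\mu_0$ that $\sigma_i=1$, given $\sigma_1=\dots=\sigma_{i-1}=1$. It is bounded below by a constant, and we know it up to an error $\delta$. Hence
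\[
Z=\wt_0(1,\dots,1)\prod_{i=1}^n\frac1{\mu_{i-1}(\sigma_i=1)}
\]
is determined within a factor $e^{\pm Cn\delta}$, and $Cn\delta\le\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:SI}]
We first check that nonzero conditional marginals are bounded below. Suppose that $\mu^\tau(\sigma_x=a)>0$. Take any feasible configuration extending $\tau$, erase the free spins in $N[x]$, and put $a$ at $x$. No factor vanishes, so this partial assignment extends. Hence $\mu^\tau(\sigma_x=a)\ge b^{(\Delta+1)^2}q^{-\Delta-1}$.

A totally connected, spectrally independent spin system of bounded degree with such a marginal bound satisfies approximate tensorization of entropy,
\[
\operatorname{Ent}f\le C\sum_x\mu[\operatorname{Ent}_xf].
\]
Here $C$ depends only on $\eta$, $\Delta$ and the marginal bound \cite{CLV21}; see also \cite[Theorem 1.7]{BCC22}. Every pinned system satisfies the same hypotheses. Substituting $f=1+tg$ and letting $t\to0$ gives \eqref{eq:gap} with $\gamma=1/C$. Now apply Theorem~\ref{thm:main}.
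\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:col}]
By \cite[Theorem 3.3]{BCF26}, the antiferromagnetic Potts model with $\beta\in[0,1]$, $\Delta\ge\Delta_0(\beta,\delta)$ and $q\ge(1+\delta)(1-\beta)\Delta$ satisfies \eqref{eq:gap} under every pinning, with $\gamma=\gamma(\delta)$. Colorings are the case $\beta=0$. These systems are permissive and bounded, so Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
Without a pinning, \eqref{eq:gap} holds with $\gamma=\delta/(1+\lambda)$ in the first case, by \cite[Example 1.12 and Eq.~(7)]{CCC25}. In the second case it holds with $\gamma=\delta$, for arbitrary fields, by \cite{EKZ22}. A pinning replaces the graph by an induced subgraph, or $A$ by a principal submatrix. By eigenvalue interlacing, this preserves the hypotheses. After rescaling the factors, both systems are bounded and permissive, so Theorem~\ref{thm:main} applies.
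\end{proof}

\end{document}
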